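# A short proof of the local cubic convergence of Newton's method with Šamanskii technique for the quadratic matrix equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note concerns the equation $AX^2+BX+C=0$ with square matrix coefficients. Long, Hu and Zhang proved that Newton's method, with each derivative used for two steps, converges cubically from any starting matrix in an explicit ball around a simple solvent. We derive their theorem, with the same constants and in any submultiplicative norm, from one elementary identity applied twice. The same proof allows the factor $1/2$ in their starting condition to be raised to $(\sqrt5-1)/2$, and a scalar example shows that no larger factor is valid in general.

*MSC:* 65F30; 65H10

*Keywords:* Quadratic matrix equation; Simple solvent; Šamanskii technique; Cubic convergence

## 1. Introduction

The subject of this note is the quadratic matrix equation

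$$AX^2+BX+C=0,\qquad A,B,C\in\mathbb C^{n\times n}, \tag{1.1}$$

which arises from quadratic eigenvalue problems and from quasi-birth–death processes [4,13]. Write

$$F(X)=AX^2+BX+C. \tag{1.2}$$

The zeros of $F$ are called solvents.

Newton's method for (1.1) was studied by Davis [2], extended to higher degrees by Kratz and Stickel [3], and combined with exact line searches by Higham and Kim [4]. The idea of keeping one derivative for several steps goes back to Traub [7] and Šamanskii [6]. Its local theory for general maps is found in the books of Ortega and Rheinboldt [8] and Kelley [9]. Cătinaş and Păvăloiu [10] gave a semilocal theorem for the two-step method on quadratic operator equations, and Magreñán Ruiz and Argyros [11] analyzed two-step methods in Banach spaces. Under sign conditions on the coefficients, C.-H. Guo [12] proved monotone convergence for Riccati equations, and P.-C. Guo [13] did so for (1.1).

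Long, Hu and Zhang [1, Theorem 2.1] proved that the two-step method for (1.1) converges cubically near a simple solvent, with an explicit radius and error constant. They treat the two steps differently. For the first, they quote a convergence theorem for Newton's method from Kim's thesis [5]. For the second, they pass to a linear system of order $n^2$ through Kronecker products and use a remainder estimate whose verification is left to the reader.

This note does two things. First, it gives a complete proof of their theorem in which one identity controls both steps. No result on Newton's method, no Kronecker product and no mean value theorem is needed. Second, it determines the best numerical factor in their starting condition. The algebraic ingredients are classical, and Remarks 2.1 and 3.1 say what is owed to earlier work.

Section 2 fixes the notation and proves the identity. Section 3 proves the theorem. Section 4 contains examples on sharpness, and Section 5 concludes.

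## 2. Notations and a lemma

Throughout, $\|\cdot\|$ is any norm on $\mathbb C^{n\times n}$ with $\|PQ\|\le\|P\|\|Q\|$, such as the Frobenius norm or the spectral norm. The Fréchet derivative of $F$ at $X$ is the linear map

$$F'(X)[H]=AHX+(AX+B)H. \tag{2.1}$$

**Definition 2.1.** A solvent $S$ is *simple* if $F'(S)$ is injective. For a simple solvent $S$ and $\delta>0$, put

$$c_0=\inf\{\|F'(X)[H]\| : \|H\|=1,\ \|X-S\|\le\delta\}.$$

The number $c_0$ is positive for all sufficiently small $\delta$. Indeed, $c=\min_{\|H\|=1}\|F'(S)[H]\|$ is positive by injectivity and compactness, and

$$F'(X)[H]-F'(S)[H]=AH(X-S)+A(X-S)H$$

gives $c_0\ge c-2\|A\|\delta$. Whenever $c_0>0$, we abbreviate $a=\|A\|/c_0$.

**Algorithm 2.1** (*Newton's method with Šamanskii technique, two inner steps*).

- step 0: Choose $X_0$ and put $k=0$.
- step 1: Find $Y_k$ from $F'(X_k)[Y_k-X_k]=-F(X_k)$.
- step 2: Find $X_{k+1}$ from $F'(X_k)[X_{k+1}-Y_k]=-F(Y_k)$.
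- step 3: Increase $k$ by one and return to step 1.

This is Algorithm 2.3 of [1] with $m=2$, the case treated there. We omit the stopping test, which only truncates the sequence.

**Lemma 2.1.** *Let $S$ be a simple solvent, let $c_0>0$, and let $\|X-S\|\le\delta$. For every matrix $Y$ there is exactly one $Z$ with $F'(X)[Z-Y]=-F(Y)$, and it satisfies*

$$\|Z-S\|\le a\,\|Y-S\|\,\bigl(\|X-S\|+\|X-Y\|\bigr). \tag{2.2}$$

**Proof.** As $c_0>0$, the linear map $F'(X)$ is injective, hence bijective. Put $G=Y-S$. By (2.1), and because $F(S)=0$ and $Y^2-S^2=GS+YG$,

$$\begin{aligned}
F'(X)[G]&=AGX+(AX+B)G,\\
F(Y)&=AGS+(AY+B)G.
\end{aligned}$$

Subtracting the second line from the first gives

$$F'(X)[Z-S]=AG(X-S)+A(X-Y)G. \tag{2.3}$$

The left side has norm at least $c_0\|Z-S\|$, and (2.2) follows. ∎

**Remark 2.1.** For $Y=X$, (2.3) is the known error formula $F'(X)[Z-S]=A(X-S)^2$ for a Newton step; see the proofs of [13, Lemma 3.3] and [14, Theorem 13]. The expression for $F(Y)-F(S)$ is the usual divided difference of a quadratic map. It is used for fixed-point iterations in the proof of [14, Theorem 6], for example.

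## 3. The convergence theorem

The following statement contains Theorem 2.1 of [1]. If $A=0$, we read $c_0/\|A\|$ as $+\infty$ and $q^0$ as $1$.

**Theorem 3.1.** *Let $S$ be a simple solvent of (1.1), and let $\delta>0$ be such that $c_0>0$, as holds for all sufficiently small $\delta$. Assume that*

$$\|X_0-S\|=\varepsilon_0<\min\Bigl\{\frac{c_0}{2\|A\|},\ \delta\Bigr\}. \tag{3.1}$$

*Then Algorithm 2.1 is well defined, and for $k=0,1,2,\ldots$*

(i) $\|X_{k+1}-S\|\le\eta\|X_k-S\|^3$, *where* $\displaystyle\eta=\frac{\|A\|^2}{c_0^2}\Bigl(2+\frac{\|A\|}{c_0}\varepsilon_0\Bigr)\le\frac{3\|A\|^2}{c_0^2}$;

(ii) $\|X_k-S\|\le\varepsilon_0q^k$, *where* $q=\eta\varepsilon_0^2<1$;

(iii) $X_k\to S$ *as* $k\to\infty$.

**Proof.** Since $a\varepsilon_0<1/2$, we have $\eta=a^2(2+a\varepsilon_0)\le3a^2$ and $q<3/4$.

Suppose that $d=\|X_k-S\|\le\varepsilon_0$, as is the case for $k=0$. Apply Lemma 2.1 with $X=X_k$, first to $Y=X_k$ and then to $Y=Y_k$. The first application defines $Y_k$ and gives

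$$e:=\|Y_k-S\|\le ad^2.$$

The second defines $X_{k+1}$ and, since $\|X_k-Y_k\|\le d+e$, gives

$$\|X_{k+1}-S\|\le ae(2d+e)\le a^2(2+ad)\,d^3\le\eta d^3\le qd. \tag{3.2}$$

In particular $\|X_{k+1}-S\|\le\varepsilon_0$. By induction (3.2) holds for every $k$, which proves (i), (ii) and (iii). ∎

**Remark 3.1.** The plan of estimating the two inner steps in turn is classical [8,9], and the scalar inequalities in (3.2) are those of [1]. The simplification lies in how they are reached. The subtraction in Lemma 2.1 replaces four parts of the proof in [1]: the quoted theorem on Newton's method, the auxiliary neighborhood introduced for the second step, the passage to Kronecker products and back, and the remainder estimate stated without derivation. The textbook argument for general maps obtains its one-step estimates from an integral form of the mean value theorem and a Lipschitz bound on $F'$. Here (2.3) gives the error exactly, by algebra alone.

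The same proof covers a weaker starting condition. Let $\theta=(\sqrt5-1)/2=0.618\ldots$

**Corollary 3.1.** *Theorem 3.1 remains true if (3.1) is replaced by*

$$\|X_0-S\|=\varepsilon_0\le\delta,\qquad \varepsilon_0<\theta\,\frac{c_0}{\|A\|}. \tag{3.3}$$

**Proof.** Condition (3.1) was used only to ensure $\varepsilon_0\le\delta$, $\eta\le3a^2$ and $q<1$. Put $r=a\varepsilon_0$, so that $0\le r<\theta<1$. Then $\eta=a^2(2+r)\le3a^2$, and

$$q-1=r^2(2+r)-1=(r+1)(r^2+r-1)<0,$$

because $\theta$ is the positive root of $r^2+r-1$. ∎

## 4. Examples

Both examples use $n=1$, $F(x)=x-x^2$ and $S=0$. Here $\|A\|=1$, and $c_0=1-2\delta$ for $0<\delta<1/2$. For a starting value $X_0=x\in(0,1/2)$, put $t=x/(1-2x)$. Algorithm 2.1 gives

$$Y_0=-tx,\qquad X_1=\frac{Y_0^2-2xY_0}{1-2x}=t^2(2+t)\,x. \tag{4.1}$$

**Example 4.1.** Choose $x$ with $t<\theta$ and take $\delta=x$. Then $a\varepsilon_0=t$, condition (3.3) holds, and (4.1) reads

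$$X_1=\eta\varepsilon_0^3=q\varepsilon_0.$$

Thus, in the setting of Corollary 3.1, the iterate $X_1$ attains the error bounds in both (i) and (ii).

**Example 4.2.** Take $x=(5-\sqrt5)/10$, for which $t=\theta$. By (4.1), $X_k=x$ for all $k$, although $F(x)=1/5\ne0$. As $\delta$ decreases to $x$, the number $a\varepsilon_0=x/(1-2\delta)$ decreases to $\theta$. So for every $\theta'>\theta$ there is a $\delta\in(x,1/2)$ with

$$\varepsilon_0<\min\Bigl\{\theta'\frac{c_0}{\|A\|},\ \delta\Bigr\},$$

and yet the iterates do not converge to $S$. Hence the factor $1/2$ in (3.1) cannot be replaced by any constant larger than $\theta$.

## 5. Conclusions

Long, Hu and Zhang [1] established local cubic convergence of the two-step Šamanskii iteration at a simple solvent of (1.1). Their full statement follows from two applications of the identity (2.3) and one induction, with no appeal to any other convergence result. The same argument raises the factor $1/2$ in their starting condition to $(\sqrt5-1)/2$, the largest factor valid for all equations (1.1).
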